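# Actively Learning ELI Queries under DL-Lite Ontologies with Hidden Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** ELI queries (ELIQs) are known to be polynomial time learnable under DL-Lite ontologies when the examples may use every symbol of the ontology. We ask what happens when some symbols are *hidden*: they may occur in the query, but not in data. We prove a dichotomy for every fixed DL-Lite ontology and set of hidden symbols. If no hidden basic concept has two incomparable most general sources in the data, then ELIQs remain polynomial time learnable using only membership queries. Otherwise, given three role names outside the ontology, membership queries alone require exponential effort, and ELIQs are as hard to learn as Boolean formulas even with equivalence queries. Under standard cryptographic assumptions, polynomial time learning thus already fails for {A ⊑ X, B ⊑ X} with X hidden. Inverse roles are essential for this. Under DL-Lite ontologies without disjointness constraints, EL queries are polynomial time learnable with membership and equivalence queries, whichever symbols are hidden.

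## 1 Introduction

An ontology lets users phrase queries in a richer vocabulary than that of their data. A database lists professors and students, the ontology adds that both are persons, and the query asks about persons. Ontology-mediated querying models this by a *data signature*, the set of symbols that ABoxes may use [3,4]. To help users construct their queries, one can employ Angluin's framework of exact learning [1], in which a learner identifies a target query by questioning an oracle about examples.

Ten Cate and Dalmau showed that, without ontologies, ELI queries (ELIQs) are polynomial time learnable from membership queries [7]. Funk, Jung, and Lutz extended this to DL-Lite ontologies, using one initial equivalence query in the presence of concept disjointness [12]. They later treated role inclusions and restricted functionality [13] and, with equivalence queries, Horn extensions of DL-Lite [14]. These algorithms turn their hypotheses into ABoxes and show them to the oracle. The oracle must therefore judge ABoxes that could never occur as data, such as one with a person who is not recorded as a professor or as a student. An oracle implemented by running an existing application on test databases cannot do this. We ask: *which symbols of an ontology can be banned from the examples without losing polynomial time learnability?*

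Call the banned symbols *hidden* and all others *visible*. The learner knows the ontology O, and the target may use symbols of both kinds. Membership queries and counterexamples use only visible symbols, and the learner only has to find a query that agrees with the target on such ABoxes. A *source* of a hidden basic concept X is a satisfiable visible basic concept that implies X under O. We call X *ambiguous* if it has sources, but no most general one. This can be checked in polynomial time.

Our main result is that, for every fixed DL-Lite ontology and set of hidden symbols, ambiguity decides learnability.

- If no hidden basic concept is ambiguous, then ELIQs are polynomial time learnable using only membership queries (Theorem 2).
- If one is ambiguous and three role names outside the ontology are available, then polynomially many membership queries do not suffice (Theorem 3). Moreover, a polynomial time learner with membership and equivalence queries would predict Boolean formulas (Theorem 4), and thus break RSA [2]. This holds for every hypothesis language that can be evaluated in polynomial time.

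We also show that the second lower bound depends on inverse roles in the query. If O has no disjointness constraints, then EL queries (ELQs) are polynomial time learnable with membership and equivalence queries for every set of hidden symbols (Theorem 5).

Earlier lower bounds are of a different kind. Those in [12,13] concern membership queries alone. The bound in [11] covers equivalence queries and is unconditional, but it uses a growing family of ELI ontologies, while two inclusions between concept names suffice for ours. The cryptographic bounds for conjunctive queries in [10,15] fix the database and use queries of unbounded arity. When the learner may choose the database and there is no ontology, membership queries make even unions of conjunctive queries efficiently PAC learnable [8]. A different restriction on examples, namely that they be finite models of the ontology, is studied in [9].

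The main difficulty is to make membership queries useless. An ELIQ cannot force two variables to have the same value, so a learner can unravel an example and probe each part of the target separately. We construct ELIQs that force every positive example to contain a small machine, whose input is written using the sources of X. A long path in the query runs a secret program by walking back and forth in the machine. Any ABox that departs from the machine in a way that could reveal the program triggers an alarm. The alarm gives the path another match, which does not depend on the program.

Proofs of the lemmas are given in the appendix.

## 2 Preliminaries

**Ontologies and Queries.** We use the logic of [12]. A *role* is a role name r or its inverse r⁻. A *basic concept* is ⊤, a concept name, or ∃R with R a role. A *DL-Lite ontology* O is a finite set of inclusions B₁ ⊑ B₂, concept disjointness constraints B₁ ⊓ B₂ ⊑ ⊥, and role disjointness constraints R₁ ⊓ R₂ ⊑ ⊥, for basic concepts Bᵢ and roles Rᵢ. All ontologies are assumed to be satisfiable. We write sig(O) for the set of symbols in O and ||·|| for size. An *ABox* is a finite set of assertions A(a), ⊤(a), and r(a,b), and is also viewed as an interpretation.

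An *ELIQ* is a concept built from ⊤ and concept names using ⊓ and ∃R.C. It is an *ELQ* if it has no inverse roles. We also view an ELIQ q as a tree-shaped conjunctive query and as a tree-shaped ABox 𝒜_q. We write 𝒜,O ⊨ q(a) if a is an instance of q in every model of 𝒜 and O.

**Universal Model.** Let 𝒜 be satisfiable w.r.t. O. A *trace* is a word aR₁…Rₙ, n ≥ 1, where a is an individual of 𝒜 and the Rᵢ are roles over sig(O) such that 𝒜,O ⊨ ∃R₁(a) and, for i < n, O ⊨ ∃Rᵢ⁻ ⊑ ∃Rᵢ₊₁ and Rᵢ₊₁ ≠ Rᵢ⁻. The *universal model* U(𝒜,O) extends 𝒜 by all entailed concept assertions and, for every trace tR, by R(t,tR) and all A(tR) with O ⊨ ∃R⁻ ⊑ A. The subtree rooted at tR depends only on R. The following facts are standard [5,6].

**Lemma 1.**

1. 𝒜 is satisfiable w.r.t. O iff 𝒜 satisfies all disjointness constraints entailed by O.
2. In this case, 𝒜,O ⊨ B(a) for a basic concept B iff O ⊨ B′ ⊑ B for some basic concept B′ true at a in 𝒜.
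3. In this case, U(𝒜,O) is a model of 𝒜 and O, and 𝒜,O ⊨ q(a) for an ELIQ q iff q is true at a in U(𝒜,O).
4. Satisfiability, entailment of axioms, and 𝒜,O ⊨ q(a) are decidable in polynomial time.

When 𝒜 and O are understood, "d satisfies C" refers to U(𝒜,O).

**Learning with Hidden Symbols.** Let Θ ⊆ sig(O) be the set of hidden symbols. The learner is given a finite signature Σ ⊇ sig(O). A role or concept is *visible* if it has no symbol from Θ, and *hidden* otherwise. A *data ABox* is an ABox over Σ∖Θ. An *example* (𝒜,a) consists of a data ABox and one of its individuals, the *root*. It is *positive* for q if 𝒜,O ⊨ q(a), and *negative* otherwise. Two ELIQs are *data-equivalent* if they have the same positive examples. An ELIQ is *realizable* if it has a positive example with a satisfiable ABox.

The target q_T is a realizable ELIQ over Σ. A *membership query* asks whether an example is positive for q_T. An *equivalence query* asks whether a hypothesis is data-equivalent to q_T. If it is not, the oracle returns an example on which the two differ. ELIQs are *polynomial time learnable under* (O,Θ) if some algorithm finds an ELIQ data-equivalent to q_T, and its running time is at each moment polynomial in |Σ|, ||q_T||, and the size of the largest counterexample so far.

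**Definition 1.** A *source* of a hidden basic concept X is a visible basic concept B over sig(O), possibly ⊤, that is satisfiable w.r.t. O and has O ⊨ B ⊑ X. We call X *ambiguous* if it has a source, but no source B such that O ⊨ B′ ⊑ B for all sources B′.

A *seed* is a positive example for q_T with a satisfiable ABox. We use the following result as a black box.

**Theorem 1 ([12, Theorem 5 and Algorithm 1]).** Let Θ = ∅. Given a DL-Lite ontology O, the signature Σ, and a seed, an ELIQ equivalent to q_T w.r.t. O can be found using only membership queries, in time polynomial in the size of the input and ||q_T||.

## 3 Eliminating Hidden Symbols

The normalization in [12] already uses concept names that the oracle never sees. They are harmless because each is equivalent to a visible basic concept. We show that much less is needed, and that role names can be hidden as well.

**Theorem 2.** Suppose that no hidden basic concept is ambiguous.

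1. For fixed (O,Θ), ELIQs are polynomial time learnable under (O,Θ) using only membership queries.
2. If (O,Θ) is part of the input, then time polynomial also in ||O|| is achieved with membership queries and one initial equivalence query. The latter is not needed if O has no concept disjointness constraints.

The first step removes the hidden symbols from the target.

**Lemma 2.** If no hidden basic concept is ambiguous, then every realizable ELIQ is data-equivalent to a visible ELIQ with at most as many atoms.

The second step removes them from the ontology. Let O′ consist of all inclusions and disjointness constraints over sig(O)∖Θ that O entails. It can be computed in polynomial time.

**Lemma 3.** A data ABox 𝒜 is satisfiable w.r.t. O iff it is satisfiable w.r.t. O′. For visible ELIQs q, we have 𝒜,O ⊨ q(a) iff 𝒜,O′ ⊨ q(a).

The oracle thus behaves exactly like an oracle for a visible target under O′, with signature Σ∖Θ and nothing hidden. By Theorem 1, it remains to find a seed.

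A *type* is a maximal set of basic concepts over sig(O′) whose conjunction is satisfiable w.r.t. O′. Let r₁,…,r_m be the role names in Σ∖Θ. The ABox 𝒮 has the individuals (t,i), with t a type and i an integer modulo 2m+1. The individual (t,i) carries the concept names in t and all concept names in Σ∖sig(O). It has an r_j-edge to (t′,i+j) whenever r_j ∉ sig(O), or ∃r_j ∈ t and ∃r_j⁻ ∈ t′.

**Lemma 4.** 𝒮 is satisfiable w.r.t. O′, and every visible ELIQ over Σ that is satisfiable w.r.t. O′ is true at some individual of 𝒮. If O has no concept disjointness constraints, then the only type is the set of all satisfiable basic concepts over sig(O′).

One membership query per individual of 𝒮 therefore yields a seed. This takes polynomial time if O is fixed or has no concept disjointness constraints. If O contains B₁ ⊓ B₂ ⊑ ⊥, we can instead proceed as in [12]: every counterexample to the hypothesis B₁ ⊓ B₂ is a seed. This proves Theorem 2.

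## 4 Lower Bounds from Ambiguity

Throughout this section, fix (O,Θ) and an ambiguous X. Let B₀,…,B_k represent the maximal sources of X up to equivalence. Then k ≥ 1, the B_b are pairwise incomparable, and none of them is implied by ⊤. Let Σ = sig(O) ∪ {p,r,u}, where p, r, u are role names outside sig(O).

We store values in *ports*. For i ≥ 1 and 0 ≤ b ≤ k, put

⟨i⟩ = ∃pⁱ.X and ⟨i=b⟩ = ∃pⁱ.B_b,

where ∃pⁱ stands for i nested restrictions ∃p.

**Lemma 5.**

1. If 𝒜 is a satisfiable data ABox, then all p-, r-, and u-edges of U(𝒜,O) are in 𝒜, and an individual satisfies ⟨i⟩ iff it satisfies some ⟨i=b⟩.
2. Let C be built from concepts ⟨i=b⟩ using ⊓ and existential restrictions over r, r⁻, u, u⁻. Then 𝒜_C is a satisfiable data ABox. Its root, and each individual introduced by one of these restrictions, satisfies ⟨i=b⟩ iff ⟨i=b⟩ is a conjunct at that position of C.

We begin with membership queries alone, where ELQs already suffice. A set of examples *uniquely characterizes* q among a class of queries if every query in the class that agrees with q on these examples is data-equivalent to q.

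**Theorem 3.** There are realizable ELQs q₁,q₂,… over Σ, with qₙ of size polynomial in n, such that at least (1+1/k)ⁿ examples are needed to uniquely characterize qₙ among realizable ELQs. Hence neither ELQs nor ELIQs are learnable under (O,Θ) with polynomially many membership queries alone.

*Proof.* With i and j ranging over 1,…,n and w ∈ {0,…,k}ⁿ, let

qₙ = ⨅ᵢ ∃r.(⟨i⟩ ⊓ ⨅_{j≠i} ⨅_{b≤k} ⟨j=b⟩) and q_w = qₙ ⊓ ∃r.⨅_j ⟨j=w_j⟩.

These queries are realizable by Lemma 5. Replacing each ⟨i⟩ in qₙ by some ⟨i=bᵢ⟩ with bᵢ ≠ wᵢ gives an example that separates qₙ from q_w.

Conversely, any separating example is satisfiable and positive for qₙ. The witness for its i-th conjunct satisfies some ⟨i=bᵢ⟩, and the example is positive for every q_w with wᵢ = bᵢ for some i. So it separates qₙ from at most kⁿ of the (k+1)ⁿ queries q_w. Finally, the membership queries posed on target qₙ must separate it from all q_w. ∎

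We now admit equivalence queries. A class is *polynomially predictable with membership queries* if there is an algorithm with the following behavior. It is given ε and size bounds for the target and the examples, and it may use membership queries and labeled examples drawn from an arbitrary unknown distribution. In time polynomial in the bounds and 1/ε, it then predicts the label of a fresh random example with error at most ε.

Angluin and Kharitonov [2] proved that Boolean formulas are not polynomially predictable with membership queries if any of the following is intractable: inverting RSA, recognizing quadratic residues modulo a composite, or factoring Blum integers. The following is our main lower bound.

**Theorem 4.** If ELIQs over Σ are polynomially predictable with membership queries under (O,Θ), then so are Boolean formulas. The same conclusion holds if they are polynomial time learnable under (O,Θ) with membership and equivalence queries, using hypotheses from any class that can be evaluated in polynomial time.

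The rest of this section proves Theorem 4.

**Programs.** A *program* with n inputs and length m ≥ 2 is a sequence of m instructions (i,λ,j). Here i,j ∈ {1,…,m} are *registers* and λ belongs to the set Lit of literals over the inputs. On an assignment α, initially only register 1 is marked. Each instruction in turn marks j if i is marked and α ⊨ λ. The program *accepts* α if register 2 is marked at the end.

A Boolean formula φ in negation normal form translates into the program P(φ,1,2), where

- P(λ,i,j) is the instruction (i,λ,j);
- P(ψ₁∨ψ₂,i,j) is P(ψ₁,i,j) followed by P(ψ₂,i,j);
- P(ψ₁∧ψ₂,i,j) is P(ψ₁,i,i′) followed by P(ψ₂,i′,j), for a fresh register i′.

By induction, P(ψ,i,j) puts a mark on j iff i is marked and α ⊨ ψ, and otherwise affects only its fresh registers. We can pad with instructions (1,λ,1). So every formula with fewer than m literal occurrences has an equivalent program of length m. Fix n and m.

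**The Machine.** Let G be the undirected tree with vertex set V = {h, g₀,…,g_m, c₀,…,c_m} and edges h–gᵢ and gᵢ–cᵢ. Put Reg = {c₀,…,c_m}. For i ≥ 1, the vertex cᵢ represents register i, and c₀ is a place to idle.

The *schedule* of a program P is the following sequence L₁,…,L_ℓ of subsets of V, with ℓ = 4m+3:

- first {g₀,g₁} and Reg;
- then, for each instruction (i,λ,j), the four sets Reg∪{gᵢ}, Reg∪{h}, Reg∪{g_j}, Reg, the second of which is *guarded* by λ;
- finally {c₀,c₂}.

A *walk for P and α* is a sequence v₀,…,v_ℓ such that v₀ = h, consecutive vertices are equal or adjacent, and v_t ∈ L_t for t ≥ 1. In addition, if v_t = h and L_t is guarded by λ, then α ⊨ λ.

**Lemma 6.** A walk that ends in c₀ has v_t = c₀ for all t ≥ 2. A walk that ends in c₂ exists iff P accepts α.

**Faults and the Alarm.** Write ◇C for ∃r.∃r⁻.C. A *step* leads from an individual to any individual with which it shares an r-successor. Steps are symmetric, and an individual with an r-successor can step to itself. This use of inverse roles is familiar from [18].

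Identify Π = V ∪ Lit with the port numbers 1,…,N. The intended meaning of ⟨v=0⟩ is "this individual represents v". At h, the port λ holds the truth value of λ. The *faults* are the following visible concepts, for π ∈ Π and λ ∈ Lit:

- (F1) ⟨π=b⟩, for 2 ≤ b ≤ k;
- (F2) ⟨π=0⟩ ⊓ ⟨π=1⟩;
- (F3) ⨅_{v∈V} ⟨v=1⟩;
- (F4) ⟨v=0⟩ ⊓ ◇⟨v′=0⟩, for distinct non-adjacent v,v′ ∈ V;
- (F5) ⟨c₀=0⟩ ⊓ ⟨π=0⟩, for π ≠ c₀;
- (F6) ⟨λ=0⟩ ⊓ ⟨¬λ=0⟩;
- (F7) ⟨h=0⟩ ⊓ ⟨λ=1⟩ ⊓ ◇^ℓ(⟨h=0⟩ ⊓ ⟨¬λ=1⟩).

Enumerate them as Φ₁,…,Φ_K. Their disjunction is not an ELIQ. We simulate it by supplying all but one conjunct of a conjunction, in the spirit of the elimination of unions from tree pattern containment in [19]. Define

Wᵢ = ⟨N+i=1⟩ ⊓ ◇^{ℓ+2}Φᵢ,

Win = ∃u.⨅ᵢ ∃u⁻.Wᵢ,

Alarm = ⨅ᵢ (⟨N+i=1⟩ ⊓ ∃u.⨅_{j≠i} ∃u⁻.W_j).

An individual that satisfies Alarm and ◇^{ℓ+2}Φᵢ is itself the missing u-predecessor of its i-th u-successor. Thus

Alarm ⊓ ◇^{ℓ+2}Φᵢ implies Win. (∗)

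**The Target Queries.** The vertices of G are described by

C_v = ⟨v=0⟩ ⊓ ⨅_{π∈Π∖{v}} ⟨π=1⟩ for v ≠ h,

C_h = ⟨h=0⟩ ⊓ ⨅_{v∈V∖{h}} ⟨v=1⟩ ⊓ ⨅_{λ∈Lit} ⟨λ⟩.

With E₀ = Alarm, E₂ = Win, and Eᵢ = ⊤ otherwise, the machine is

M = C_h ⊓ ⨅_{0≤i≤m} ◇(C_{gᵢ} ⊓ ◇(C_{cᵢ} ⊓ Eᵢ)).

For a program P and 1 ≤ t ≤ ℓ, let

T_t = ⨅_{π∈Π} ⟨π⟩ ⊓ ⨅_{v∈V∖L_t} ⟨v=1⟩,

with the additional conjunct ⟨λ=1⟩ if L_t is guarded by λ. Put

Run_P = ◇(T₁ ⊓ ◇(T₂ ⊓ … ◇(T_ℓ ⊓ Win)…)) and q_P = M ⊓ Run_P.

The ELIQ q_P has size polynomial in n+m. It is realizable: replace every ⟨π⟩ by ⟨π=0⟩ and apply Lemma 5.

Let Idle be obtained from Run_P by replacing each of T₂,…,T_ℓ with

T* = ⨅_{π∈Π} ⟨π⟩ ⊓ ⨅_{π∈Π∖{c₀}} ⟨π=1⟩.

Neither M nor Idle depends on P. Since c₀ ∈ L_t for t ≥ 2, Idle implies Run_P for every P. The next lemma is the heart of the proof. It says that an arbitrary data ABox reveals at most one value of the program.

**Lemma 7.** Let 𝒜 be a satisfiable data ABox in which a satisfies M but not Idle. Then the literals λ for which a satisfies ⟨λ=1⟩ form an assignment α. For every program P, a satisfies q_P iff P accepts α.

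Every assignment arises in this way. Let M_α be obtained from M by replacing each ⟨λ⟩ with ⟨λ=1⟩ if α ⊨ λ and with ⟨λ=0⟩ otherwise. Let e_α be the ABox of M_α together with its root.

**Lemma 8.** The ABox of e_α is a satisfiable data ABox. Its root satisfies M but not Idle, and the assignment it determines is α.

*Proof of Theorem 4.* Given a size bound for an unknown formula φ, choose m such that φ has a program P of length m. We run the predictor for ELIQs on the target q_P. Each random assignment α, including the one to be predicted, is passed on as e_α. By Lemmas 7 and 8, its label is φ(α).

A membership query (𝒜,a) is answered by the first applicable rule:

1. if 𝒜 is unsatisfiable, answer "yes";
2. if a does not satisfy M, answer "no";
3. if a satisfies Idle, answer "yes";
4. otherwise, read α off a and pose the membership query α for φ.

The answers are correct by Lemma 7 and can be computed in polynomial time by Lemma 1. We have thus obtained a polynomial time predictor for Boolean formulas.

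For the second statement, replace each equivalence query by a test of the hypothesis on random examples. This standard conversion [1] turns a polynomial time learner whose hypotheses can be evaluated in polynomial time into a polynomial time predictor. ∎

For O = {A ⊑ X, B ⊑ X} and Θ = {X}, the theorem can be stated without ontologies: ELI concepts become as hard to predict as Boolean formulas once the single disjunction A ⊔ B may be used like a concept name.

## 5 Learning ELQs

Theorem 3 applies to ELQs, while the proof of Theorem 4 relies on inverse roles. We show that this reliance cannot be avoided.

**Theorem 5.** Under DL-Lite ontologies O without disjointness constraints and arbitrary Θ ⊆ sig(O), ELQs are learnable with membership queries and equivalence queries on ELQs, in time that is polynomial also in ||O||.

The algorithm works with negative examples, in which the absence of a hidden concept can be represented exactly. It combines maximal negative examples for ELQs, in the style of the split-partners in [16], with the sibling merging of [17].

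An *atomic clause* is a concept name from Σ or a concept ∃r with r a role name from Σ. A *compound clause* has the form ∃r.(C₁ ⊓ … ⊓ C_m) with m ≥ 1, where r is a visible role name, the Cᵢ are clauses, and no atomic Cᵢ has O ⊨ ∃r⁻ ⊑ Cᵢ.

**Lemma 9.**

1. An individual satisfies a compound clause ∃r.D iff one of its r-successors in the ABox satisfies D.
2. Every realizable ELQ is data-equivalent to a conjunction of clauses with at most as many atoms.

We thus assume that q_T is a conjunction of clauses. Let s be the number of clause occurrences in it, nested ones included. All of them are realizable.

A clause *holds at* an example if the root satisfies it. Write e ≤ f if every clause that holds at e holds at f. Let *top* be an individual with all visible concept names and with loops for all visible role names of Σ. It satisfies every realizable ELQ. We use three constructions of examples, each with a fresh root and a fresh copy of top.

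- For a nonempty set S of individuals of a data ABox, sum(S) adds a root that copies the concept assertions and outgoing edges of all members of S. The root has an r-edge from top whenever a member of S has an incoming r-edge.
- For an atomic clause Y with O ⊭ ⊤ ⊑ Y, the root of neg(Y) has exactly the visible basic concepts B over Σ with O ⊭ B ⊑ Y. For B = ∃R, this is achieved by an R-edge to top.
- For examples e₁,…,e_m, m ≥ 1, whose roots have an incoming r-edge, r[e₁,…,e_m] adds a root to their disjoint union. It has r-edges to the roots of the eᵢ, all visible concept names, and an R-edge to top for each visible role R ≠ r.

**Lemma 10.**

1. A clause holds at sum(S) iff some member of S satisfies it.
2. Y fails at neg(Y). If Y fails at e, then e ≤ neg(Y).
3. A realizable clause fails at r[e₁,…,e_m] iff it is a compound clause ∃r.D and at each eᵢ some conjunct of D fails.

The algorithm maintains a forest whose nodes denote examples. A node is an *open leaf* sum(S), a *closed leaf* neg(Y), or an inner node r[t₁,…,t_m] with children tᵢ. The forest is *negative* if all its roots are negative examples for q_T. This can be tested by membership queries.

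If a forest F has no open leaves, then each node t defines a clause C_t. It is Y for t = neg(Y), and ∃r.⨅ᵢ C_{tᵢ} for t = r[t₁,…,t_m]. Let q_F be the conjunction of the clauses of the roots.

**Algorithm 1.** Learning ELQs with hidden symbols

> F := the empty forest
> **while** the equivalence query for q_F returns a counterexample e **do**
>   F := fit(the roots of F together with e)
> **return** q_F

**The fit subroutine.** The input is a list of negative examples. Let 𝒜 be their disjoint union, extended by an isolated edge r(b_r,b′_r) for each visible role name r. All sets S are sets of individuals of 𝒜. There are two operations.

*Merge.* In a given group of open leaves, replace two leaves sum(S) and sum(S′) by sum(S∪S′) whenever the forest stays negative, until this is no longer possible.

*Expand.* Replace an open leaf sum(S) by one of the following nodes, chosen so that the forest stays negative:

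- neg(Y), for an atomic clause Y that fails at sum(S);
- r[sum({b₁}),…,sum({b_m})], for a visible role name r, where the bᵢ are b′_r and all r-successors of members of S.

The subroutine starts with one root sum({a}) for the root a of each input example and applies Merge to these roots. While there is an open leaf, it expands one and applies Merge to the new children, if any.

**Lemma 11.** The subroutine runs in time polynomial in its input, ||O||, |Σ|, and s. It returns a negative forest F with at most s nodes. Every input example is negative for q_F, and every positive example for q_T is positive for q_F.

Consequently, all counterexamples in Algorithm 1 are negative for q_T, as fit requires. The following lemma completes the proof of Theorem 5.

**Lemma 12.** Algorithm 1 stops after O(s²·|Σ|) iterations.

## 6 Outlook

Theorem 4 concerns running time. It leaves open whether a computationally unbounded learner can handle ambiguous concepts with membership and equivalence queries of polynomial total size. We also do not know whether Theorem 5 extends to disjointness constraints, under which sum(S) can be unsatisfiable. Finally, it would be interesting to extend the dichotomy to role inclusions. The proof of Lemma 2 uses that a trace has at most one neighbor for each role. This fails with role inclusions, so a different criterion may be needed there.

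## A Proofs for Section 3

For a satisfiable data ABox 𝒜, call an element of U(𝒜,O) *exposed* if it is an individual or a trace with only visible roles. Visible edges lead from exposed elements to exposed elements.

**Proof of Lemma 2.** For a hidden basic concept X, let X↓ be its most general source, or ⊥ if it has none. An exposed element satisfies X iff it satisfies a source of X. For individuals this is Point 2 of Lemma 1, and for a trace tR the source is ∃R⁻. So X and X↓ agree on exposed elements.

We show by induction on size that every ELIQ C has a translation C′ that agrees with C on the exposed elements of all these universal models. Here C′ is ⊥ or a visible ELIQ with at most as many atoms as C. Concepts that contain ⊥ are simplified to ⊥.

Hidden concept names X are translated to X↓. The translation keeps ⊤ and visible names, and it commutes with ⊓ and with ∃R for visible R.

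Now let C = ∃R.D with R hidden, and let d be exposed. The only possible R-neighbor of d is dR. For a variable y of D, let w_y be the word of roles on the path from the root of C to y. Let red(w_y) result from repeatedly cancelling factors SS⁻. Call y *inner* if no nonempty prefix of w_y reduces to the empty word. Call it *returning* if w_y is the only nonempty prefix that does.

A trace has at most one S-neighbor for each role S. Hence every match of C at d maps each inner y to d·red(w_y) and each returning y to d. It follows that d satisfies C iff

- d satisfies ∃R;
- the atoms among the inner variables match in the subtree rooted at dR; and
- d satisfies the subconcept D_y rooted at y, for every returning y.

The second condition depends only on C and O. If it fails, put C′ = ⊥. Otherwise put C′ = (∃R)↓ ⊓ ⨅_y D′_y, with y ranging over the returning variables.

Individuals are exposed, and the translation of a realizable ELIQ is not ⊥. Examples with unsatisfiable ABoxes are positive for all ELIQs. ∎

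**Proof of Lemma 3.** O and O′ entail the same visible axioms. The first claim thus follows from Point 1 of Lemma 1. For satisfiable 𝒜, Point 2 of Lemma 1 and the definition of traces show that U(𝒜,O′) is the restriction of U(𝒜,O) to exposed elements and visible symbols. Every match of a visible ELIQ at an individual stays within this restriction. ∎

**Proof of Lemma 4.** The residues ±1,…,±m are distinct and nonzero modulo 2m+1. So 𝒮 has no loops, and at most one role assertion connects any two individuals. Only satisfiable roles are used. All basic concepts over sig(O′) that are true at (t,i) belong to t, and the other symbols are unconstrained. Hence 𝒮 is satisfiable by Point 1 of Lemma 1.

Given a match of an ELIQ in a model of O′, assign to each variable a type that contains the basic concepts over sig(O′) true at its image. Assign index 0 to the root and propagate indices through the tree, adding j along r_j and subtracting j along r_j⁻. This is a match in 𝒮.

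Finally, suppose that O has no concept disjointness constraints. Take a tree-shaped model of O for each satisfiable visible basic concept and identify the roots. The result is a model of O whose root satisfies all these concepts. ∎

## B Proofs for Section 4

**Proof of Lemma 5.** Traces use only roles over sig(O). By Point 2 of Lemma 1, an individual satisfies X iff it satisfies some B_b. This gives Point 1.

For Point 2, note that 𝒜_C is a tree. Apart from ⊤, each of its individuals has at most one basic concept over sig(O), and that concept is satisfiable. So 𝒜_C is satisfiable by Lemma 1.

The directed p-paths that start at one of the individuals in question lie within its conjuncts ⟨i′=b′⟩. An inner node of the path of such a conjunct satisfies no B_b, since ⊤ does not imply B_b. Its end satisfies B_b iff b = b′, by incomparability. ∎

**Proof of Lemma 6.** Every walk begins with h,g₀,c₀ or with h,g₁,c₁. The only neighbor of c₀ is g₀, and g₀ ∉ L_t for t ≥ 2. So walks of the first kind stay in c₀, and walks of the second kind never reach it.

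Consider the four sets for an instruction (i,λ,j). A walk enters and leaves them in Reg, and it may stay where it is. Distinct vertices of Reg have distance four. The only way to end in a different vertex is therefore cᵢ,gᵢ,h,g_j,c_j, which is permitted iff α ⊨ λ. By induction, the vertices that walks of the second kind can occupy after each instruction are exactly those of the marked registers. In the last step, such a walk can end in c₂ iff it is already there. ∎

**Proof of Lemma 7.** Fix a match of M at a. Let d_v be the image of the variable that carries C_v, so d_h = a. If v and v′ are equal or adjacent, then a step leads from d_v to d_{v′}. Call an individual *near* if it can be reached from a in at most ℓ steps.

*Claim.* No near individual satisfies a fault.

Suppose that one satisfies Φᵢ. Since d_{c₀} is two steps from a and can step to itself, it satisfies ◇^{ℓ+2}Φᵢ. It also satisfies Alarm, and thus Win by (∗). Moreover, d_{g₀} satisfies T₁ and d_{c₀} satisfies T*. Hence a,d_{g₀},d_{c₀},…,d_{c₀} witnesses Idle, a contradiction. This proves the claim.

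By Lemma 5 and the absence of (F1) and (F2), a near individual that satisfies ⟨π⟩ satisfies exactly one of ⟨π=0⟩ and ⟨π=1⟩. By the absence of (F6) and (F7), a satisfies exactly one of ⟨λ=1⟩ and ⟨¬λ=1⟩ for each λ. So α is an assignment.

Suppose that P accepts α. By Lemma 6, there is a walk v₀,…,v_ℓ that ends in c₂. Each d_{v_t} with t ≥ 1 satisfies T_t. Indeed, the conjuncts ⟨π⟩ follow from C_{v_t}, and the conjuncts ⟨v=1⟩ do so because v_t ∈ L_t. A guard ⟨λ=1⟩ is a conjunct of C_{v_t} if v_t ≠ h, and holds by the definition of α if v_t = h. As d_{c₂} satisfies Win, a satisfies Run_P and thus q_P.

Conversely, let a = a₀,a₁,…,a_ℓ witness Run_P, so that a_t satisfies T_t for t ≥ 1 and a_ℓ satisfies Win. All a_t are near individuals. Put v₀ = h. For t ≥ 1, the absence of (F3) lets us choose v_t ∈ V such that a_t satisfies ⟨v_t=0⟩. Then v₀,…,v_ℓ is a walk for P and α:

- We have v_t ∈ L_t, since a_t satisfies ⟨v=1⟩ for all v ∉ L_t.
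- Consecutive vertices are equal or adjacent, by the absence of (F4).
- If v_t = h and L_t is guarded by λ, then a_t satisfies ⟨h=0⟩ ⊓ ⟨λ=1⟩. Since a is at most ℓ steps from a_t and (F7) fails at a_t, a does not satisfy ⟨¬λ=1⟩. Hence α ⊨ λ.

Assume that the walk ends in c₀. By Lemma 6, a_t satisfies ⟨c₀=0⟩ for all t ≥ 2. By the absence of (F5), these a_t satisfy T*. Then a₀,…,a_ℓ witnesses Idle, a contradiction. So the walk ends in c₂, and P accepts α by Lemma 6. ∎

**Proof of Lemma 8.** Point 2 of Lemma 5 applies to M_α. It gives satisfiability and shows that ports have exactly the values written in M_α. In particular, the root determines α. It satisfies M because B₀ and B₁ imply X.

Let d_v be the individual for vertex v. Each ◇ has its own middle individual, and Alarm and Win attach only p- and u-edges to d_{c₀} and d_{c₂}. So the steps from d_v lead exactly to the d_{v′} with v′ equal or adjacent to v.

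At d_v, each port in Π has exactly one value, which is 0 or 1, and v is the only port in V with value 0. All literal ports have value 1 except at d_h, where they describe α. Therefore no d_v satisfies any of (F1)–(F7).

Among the d_v, only d_{c₀} satisfies T*. A witness for Idle would thus require d_{c₀} to satisfy Win. Its u-successors are the individuals y₁,…,y_K introduced by Alarm. The u-predecessors of yᵢ are d_{c₀} and the roots of the copies of W_j with j ≠ i. The former does not satisfy ◇^{ℓ+2}Φᵢ, and the latter do not satisfy ⟨N+i=1⟩. So yᵢ does not satisfy ∃u⁻.Wᵢ, and Win fails at d_{c₀}. ∎

## C Proofs for Section 5

**Proof of Lemma 9.** For Point 1, we show by induction that no conjunct of D holds at a trace tr. For atomic conjuncts, this is the side condition on compound clauses. For a compound conjunct ∃r′.D′, the only possible r′-successor of tr is trr′, where D′ fails by induction.

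For Point 2, consider an outermost subconcept ∃r.D with r hidden. It is evaluated only at exposed elements d. There it holds iff dr exists and satisfies D. As D has no inverse roles, whether dr satisfies D does not depend on d or on the ABox. By realizability it does, and we replace ∃r.D with ∃r.

Then, working bottom up, delete from each subconcept ∃r.D the atomic conjuncts of D implied by ∃r⁻. If no conjunct remains, the subconcept becomes the atomic clause ∃r. ∎

**Proof of Lemma 10.** By Lemmas 1 and 9, the clauses satisfied by an individual depend only on the part of the ABox reachable along role names and on the basic concepts true there. For the individuals of their arguments, the constructions change neither.

The root of sum(S) has the union of the basic concepts and the union of the successors of the members of S. This gives Point 1.

In Point 2, Y fails at neg(Y) by Lemma 1. If Y fails at e, then every visible basic concept true at the root of e is true at the root of neg(Y). So atomic clauses transfer from e to neg(Y), and compound clauses transfer via the edges to top.

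The root of r[e₁,…,e_m] has all visible basic concepts. It thus satisfies all realizable atomic clauses. Via top, it satisfies all realizable compound clauses over role names other than r. Point 3 now follows from Lemma 9. ∎

Let q be a conjunction of realizable clauses. A *refutation* of q by a forest maps the nodes to clause occurrences in q such that

- roots are mapped to conjuncts of q;
- the children of a node are mapped to conjuncts directly below its image; and
- the image of each node fails at that node.

By Point 3 of Lemma 10, a refutation exists iff all roots are negative for q.

**Proof of Lemma 11.** *Well-definedness.* Both operations preserve the property that the children of a node r[…] have an incoming r-edge. In particular, if such a child becomes neg(Y), then O ⊭ ∃r⁻ ⊑ Y. So all constructions are defined and all C_t are clauses.

To see that Expand is always possible, take a refutation of q_T. If it maps sum(S) to an atomic clause Y, use neg(Y). If it maps sum(S) to a compound clause ∃r.D, use r[…]. Then D fails at all r-successors of members of S, and it fails at b′_r by the side condition on clauses and Lemma 9.

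*Size.* We claim that after each completed Merge, and at the end, every refutation of q_T is injective. By Lemma 10, the example denoted by a node can only grow w.r.t. ≤ during the run. A refutation by the current forest therefore restricts to a refutation by the forest present after any earlier completed Merge.

Suppose that two siblings, or two roots, have the same image. Consider the moment when their Merge ended, at which they were open leaves sum(S) and sum(S′). By Point 1 of Lemma 10, their common image fails at sum(S∪S′). So they could have been merged, a contradiction. Since refutations preserve the parent relation, the claim follows.

Hence at most s nodes survive merging, and each is expanded once. Each operation needs polynomially many membership queries of polynomial size.

*The hypothesis.* Let t be a node of the final forest that arose from sum(S). Bottom-up induction shows that C_t fails at every member of S. So all input examples are negative for q_F. Moreover,

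if C_t fails at an example e, then e ≤ t. (∗∗)

For leaves, this is Point 2 of Lemma 10. For t = r[t₁,…,t_m], each r-successor of the root of e falsifies some C_{tᵢ} and is thus ≤ tᵢ by induction. By Point 3 of Lemma 10, every realizable clause that fails at t then fails at e, as required.

By (∗∗), every negative example for q_F is ≤ some root of F, and is therefore negative for q_T. ∎

**Proof of Lemma 12.** Let F and F′ be consecutive forests. Each leaf neg(Y) of F′ falsifies a realizable clause. By Point 2 of Lemma 10, Y must then hold at top. So the clauses of q_{F′} are realizable.

The roots of F are negative for q_{F′}, so F has a refutation ν of q_{F′}. We view ν as a map into the nodes of F′. By (∗∗), t ≤ ν(t) for all nodes t. Composing ν with a refutation of q_T by F′ thus gives a refutation of q_T by F, which is injective. Hence ν is injective, and the number of nodes never decreases.

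If this number stays the same, then ν is an isomorphism of forests that preserves the role names of inner nodes. Suppose that it maps neg(Y) to neg(Y′). Since Y′ fails at neg(Y), every visible basic concept that implies Y′ also implies Y. If the converse held at every leaf, then q_F and q_{F′} would be data-equivalent. But the last counterexample is positive for q_F and negative for q_{F′}.

So the number of visible basic concepts that imply the clause of a leaf, summed over all leaves, strictly decreases. This sum is O(s·|Σ|), and the number of nodes increases at most s times. ∎
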